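# Tournament Sketching for Online Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Without assumptions on the kernel spectrum, existing online kernel learners need order $T$ support vectors or random features to guarantee $O(\sqrt T)$ regret. We prove that polylogarithmically many features suffice for classification, provided that some of them are replaced over time. The result holds for every continuous shift-invariant kernel, in every dimension and on every fixed data sequence. With high probability, twice the number of mistakes exceeds the normalized logistic, squared or rounded hinge loss of the best bounded-norm hypothesis by only $\tilde O(\sqrt T)$. This follows from a regret bound for all convex Lipschitz losses, in which the only price of sketching is the curvature of the loss near the comparator's predictions. The sketch is maintained by knockout tournaments among random features. We also prove that fixed features and support vector budgets cannot achieve this guarantee, and that the curvature term is necessary. Against adaptive adversaries, the optimal regret with $B$ bits for the rounded hinge loss is $\tilde\Theta(\sqrt T+T/B)$.

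## 1. Introduction

Kernelized online gradient descent has $O(\sqrt T)$ regret over $T$ rounds, but its memory and its time per round grow linearly. With $B$ support vectors (Zhao et al., 2012) or $B$ random Fourier features (Lu et al., 2016), the known regret bound is $O(\sqrt T+T/\sqrt B)$, which is optimal only when $B$ is of order $T$. Dai et al. (2014) drew a new feature at each round, but kept all of them. Liao et al. (2024) bounded the mistakes of a budgeted learner by about $(1+O(B^{-1/2}))L_T$, where $L_T$ is the comparator's hinge loss. This is strong when $L_T$ is small, but it is no better than coin flipping once $L_T\ge T/2$, whereas an unrestricted learner makes $L_T/2+O(\sqrt T)$ mistakes.

Zhang & Liao (2019) proposed an unbiased, incrementally maintained sketch with a time-varying feature mapping. Their goal was $O(\sqrt T)$ regret at a cost per round that does not grow with $T$. Their analysis assumes that the eigenvalues of the kernel matrix are $O(i^{-\beta})$ with $\beta>1$. With a constant independent of $T$ this bounds the trace, which equals $T$ for a normalized kernel. Other efficient methods also rely on spectral decay (Calandriello et al., 2017; Jézéquel et al., 2019; Li & Liao, 2023; Wen et al., 2024). Few random features are known to suffice under a margin (Balcan et al., 2006) or a strong low-noise condition (Yashima et al., 2021). These conditions exclude noisy sequences with weak signal.

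In this paper, we reach the goal of Zhang & Liao for classification, up to logarithmic factors, with no spectral, margin or noise assumption. The error of a sketch has a variance part and a bias part. Variance costs nothing where the loss is linear, and the mistake probability of a randomized classifier is linear in its mean output. Bias comes from rare features with large coefficients, which a small fixed sample misses. We remove it with a time-varying sketch that finds such features, or others that are as useful. Table 1 summarizes the consequences.

*Table 1. Worst-case surrogate regret (2) over shift-invariant kernels, for a fixed norm bound $U>1$.*

| Learner | Surrogate | Adversary | Regret |
|---|---|---|---|
| Earlier methods of size $B$ | hinge, rounded hinge | oblivious | $O(\sqrt T+T/\sqrt B)$ |
| **Ours, size $\mathrm{polylog}\,T$** (Corollary 1) | logistic, squared, rounded hinge | oblivious | $\tilde\Theta(\sqrt T)$ |
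| Any with $B$ fixed features or support vectors (Theorem 3) | logistic, squared, rounded hinge | oblivious | $\Omega(T/B)$ |
| Best with $B$ bits (Theorems 2, 4) | hinge | oblivious | $\tilde\Theta(\sqrt T+T/\sqrt B)$ |
| Best with $B$ bits (Theorem 5) | rounded hinge | adaptive | $\tilde\Theta(\sqrt T+T/B)$ |

## 2. Notations and Preliminaries

Write $[n]=\{1,\dots,n\}$ and $(u)_+=\max\{u,0\}$. By padding, assume $T=2^J$ with $J\ge1$. For a failure probability $\delta\in(0,1/2]$, put
$$\Lambda=2\lceil\log_2(8T/\delta)\rceil .$$
Then $\Lambda\ge 2J+8$ and $\ln(2T\Lambda^2)+2\le\Lambda$. The notations $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

At round $t$ the learner receives $x_t$, predicts $f_t(x_t)$, and receives a convex 1-Lipschitz loss $\ell_t:\mathbb R\to\mathbb R$. It competes with the ball $\mathcal H_U$ of radius $U$ in the reproducing kernel Hilbert space $\mathcal H$ of a kernel $\kappa$. The hypothesis $f_t$ need not lie in $\mathcal H$. Except in Section 6.4, the sequence $(x_t,\ell_t)$ is arbitrary but independent of the learner's randomness.

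### 2.1. Random Features

We assume that
$$\kappa(x,x')=\int z_\omega(x)z_\omega(x')\,d\pi(\omega),\qquad |z_\omega(x)|\le1,$$
for a distribution $\pi$ that we can sample. If $\kappa$ is continuous and shift-invariant with $\kappa(x,x)=1$, then $\kappa/2$ has this form with cosine features (Rahimi & Recht, 2007). Halving the kernel only multiplies norms by $\sqrt2$. By appending an unused uniform variable to $\omega$, we assume that $\pi$ has no atoms.

For $a\in L^2(\pi)$, let $f_a=\int a(\omega)z_\omega\,d\pi(\omega)$, and let $\|a\|_p$ be the norm in $L^p(\pi)$. Every $f\in\mathcal H$ equals $f_a$ for some $a$ with $\|a\|_2=\|f\|_{\mathcal H}$ (see Bach, 2017). In particular, $|f|\le U$ on $\mathcal H_U$.

### 2.2. Curvature and Surrogate Losses

Let $\zeta$ have density $e^{-|\zeta|}/2$. For a scale $\sigma>0$, define the smoothed loss and the *curvature* by
$$\ell^\sigma(p)=\mathbb E\,\ell(p+\sigma\zeta),\qquad \Delta(p)=\ell^\sigma(p)-\ell(p).$$
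The second derivative of $\ell$ is a nonnegative measure $\mu$ of mass at most 2. Taylor's formula with integral remainder gives
$$\Delta(p)=\frac\sigma2\int e^{-|p-s|/\sigma}\,d\mu(s)=\sigma^2(\ell^\sigma)''(p).\tag{1}$$
Hence $0\le\Delta\le\sigma$ and $\Delta(p')\le e^{|p-p'|/\sigma}\Delta(p)$. If $\ell$ is affine within distance $\gamma$ of $p$, then $\Delta(p)\le\sigma e^{-\gamma/\sigma}$.

In classification, the learner predicts a label $\hat y_t$ for $y_t\in\{\pm1\}$ and makes $M_T$ mistakes. Its *surrogate regret* is
$$\mathcal R_\psi=2M_T-\inf_{f\in\mathcal H_U}\sum_{t=1}^T\psi(y_tf(x_t)).\tag{2}$$
We call $\psi$ *$\gamma$-admissible* if $\psi(\xi)\ge(1-\xi)_+$ everywhere and $\psi(\xi)\ge(1-\xi)_++\gamma$ for $|\xi-1|\le\gamma$.

By continuity, every nonnegative convex $\psi$ with $\psi(0)=1$, $\psi'(0)=-1$ and $\psi(1)>0$ is admissible for some $\gamma\in(0,1]$. Examples are the logistic loss $\log_2(1+4^{-\xi})$, the exponential loss $e^{-\xi}$ and the squared loss $(1-\xi/2)^2$. Another is the *rounded hinge loss*, which equals $(3/2-\xi)^2/2$ on $[1/2,3/2]$ and $(1-\xi)_+$ elsewhere.

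## 3. Tournament Sketching

The sketch receives pairs $(x_t,g_t)$ with $|g_t|\le1$. Before seeing $g_t$ it outputs a function $h_t$, and it tries to make $-\sum_tg_th_t(x_t)$ large. Put $v_t(\omega)=-g_tz_\omega(x_t)$.

At each level $k\in[J]$, split time into consecutive *blocks* of $2^k$ rounds. A feature $\omega$ *hits* a block if
$$\Big|\sum_{t\in\text{block}}v_t(\omega)\Big|\ge\theta_k:=4\sqrt{\Lambda2^k}.$$
A *tournament* at level $k$ runs as follows.

1. At the start of block $i$, draw $\omega_i\sim\pi$. It becomes *live*, has score 0, and is the champion of $\{i\}$.
2. At the end of block $i$, add 1 to the score of every live feature that hit it.
3. Then go through the dyadic intervals $I$ of at least two blocks that end at $i$, from shortest to longest. Of the champions of the two halves of $I$, the one with the higher score becomes the champion of $I$, and the other is discarded. Ties go to the older feature.

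As in a binary counter, at most $J$ features are live at once. We run $\Lambda$ independent tournaments at each level.

Next we turn the live features into a prediction. Let $P$ be the multiset of features live at level $k$ during a block, so that $|P|\le\Lambda^2$. At the start of the block, set $\nu_\omega^+=\nu_\omega^-=1/(2T|P|)$ for $\omega\in P$. At each round, output
$$h_{k,t}=\frac{\sum_{\omega\in P}(\nu^+_\omega-\nu^-_\omega)z_\omega}{1+\sum_{\omega\in P}(\nu^+_\omega+\nu^-_\omega)},\tag{3}$$
and then update $\nu^\pm_\omega\leftarrow\nu^\pm_\omega(1\pm\eta_kv_t(\omega))$, where $\eta_k=\min\{1/2,\sqrt{\Lambda/2^k}\}$. Finally, let $h_t=J^{-1}\sum_kh_{k,t}$. Clearly $|h_t|\le1$.

The update is the Prod rule of Cesa-Bianchi et al. (2007), and the merging schedule is that of Bentley & Saxe (1980). The idea of a small pool refreshed by sampling comes from memory-bounded prediction with expert advice, where Peng & Rubinstein (2023) obtained $\tilde O(\sqrt{nT})$ regret for $n$ experts in polylogarithmic space. We need only an inverse polylogarithmic fraction of the best gain. This permits a simpler pool that works for a continuum of features.

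## 4. Application to Online Kernel Learning

We run online gradient descent (Zinkevich, 2003) on a few fixed features and add the output of the sketch as a correction of size at most $\sigma$. For $0<\sigma\le U$, let
$$q=\Big(\frac{\sigma}{18J^2U}\Big)^2,\qquad m=\lceil4\Lambda/q\rceil .$$

**Algorithm 1: TourGD**

Draw $\tilde\omega_1,\dots,\tilde\omega_m\sim\pi$. Let $\phi(x)=m^{-1/2}(z_{\tilde\omega_j}(x))_{j\in[m]}$, $w_1=0$ and $\eta=U/\sqrt T$. For $t=1,\dots,T$:

1. Receive $x_t$, compute $p_t=\langle w_t,\phi(x_t)\rangle$, and predict $f_t(x_t)=p_t+\sigma h_t(x_t)$.
2. Receive $\ell_t$, draw a fresh copy $\zeta_t$ of $\zeta$, and let $g_t$ be the right derivative of $\ell_t$ at $p_t+\sigma\zeta_t$.
3. Let $w_{t+1}$ be the projection of $w_t-\eta g_t\phi(x_t)$ onto the Euclidean ball of radius $2U$.
4. Pass $(x_t,g_t)$ to the sketch.

The derivative in Step 2 does not involve $h_t$. The input of the sketch is therefore independent of the sketch's own randomness.

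For classification we use $\ell_t(p)=(1-y_tp)_+$. We draw $\hat y_t\in\{\pm1\}$ with mean equal to $f_t(x_t)$ clipped to $[-1,1]$. Twice the conditional probability of a mistake is then at most $\ell_t(f_t(x_t))$.

## 5. Theoretical Analysis

We first show that the sketch competes with every $f_a$ of small $\|a\|_1$. We then show that the fixed features account for the rest of any comparator.

### 5.1. Rare-Feature Preserving Property

In this subsection the sequence $(x_t,g_t)$ is fixed. Let $N_k(\omega)$ be the number of level-$k$ blocks that $\omega$ hits, whether or not it is live.

**Lemma 1 (Tournament Property).** *In one tournament at level $k$, let $H$ be the number of blocks hit by a feature that is live during the block. Then*
$$\mathbb E\int\big(N_k(\omega)-2JH\big)_+\,d\pi(\omega)\le1 .$$

*Proof.* Let $W(i,\omega)=1$ if the $i$-th entrant would win the whole tournament when $\omega_i$ is replaced by $\omega$, and let $W(i,\omega)=0$ otherwise. This function does not depend on $\omega_i$, and there is exactly one winner. Therefore
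$$\mathbb E\int\sum_iW(i,\omega)\,d\pi(\omega)=\mathbb E\sum_iW(i,\omega_i)=1 .$$
It suffices to prove that $\sum_iW(i,\omega)\ge N_k(\omega)-2JH$ for every $\omega$ and every outcome.

Consider a dyadic interval $I$ of at least two blocks, and a half $I'$ of it. Let $s(I')$ be the score, at the end of $I$, of the champion of the other half. This score does not depend on the entrants of $I'$. It is at most $H(I)$, the number of blocks of $I$ hit by a live feature in the actual run.

Suppose that $\omega$ hits block $i$ and $W(i,\omega)=0$. Then the substituted entrant loses in some $I$, with $i\in I'$. So $\omega$ hits at most $s(I')$ blocks from $i$ to the end of $I$. For different blocks $i\in I'$ hit by $\omega$, these counts are distinct positive integers. Thus $I'$ accounts for at most $s(I')$ such blocks $i$. Their total number is at most $\sum_I2H(I)\le2JH$. □

**Lemma 2 (Gain from Hits).** *Let $H_k$ be the number of level-$k$ blocks hit by a live feature of any level-$k$ tournament. Then*
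$$-\sum_tg_th_{k,t}(x_t)\ge\theta_kH_k/2-1 .$$

*Proof.* Let $\Gamma$ be the sum of $-g_th_{k,t}(x_t)$ over one block, and let $Z$ be the denominator in (3). It starts at $1+1/T$ and is multiplied by $1-\eta_kg_th_{k,t}(x_t)$ at each round. Hence $\eta_k\Gamma\ge\ln Z_{\rm end}-1/T$. Since $Z_{\rm end}\ge1$ and $1/\eta_k\le2^k$, we always have $\Gamma\ge-2^k/T$.

If a live feature hits the block, then $\theta_k\le2^k$, so $\eta_k=\sqrt{\Lambda/2^k}$. Apply $\ln(1+u)\ge u-u^2$, valid for $|u|\le1/2$, to the weight of that feature with the appropriate sign. This gives
$$\ln Z_{\rm end}\ge-\ln(2T\Lambda^2)+\eta_k\theta_k-\eta_k^22^k\ge2\Lambda+2 .$$
So $\Gamma\ge2\Lambda/\eta_k=\theta_k/2$. Summing over the $T/2^k$ blocks proves the claim. □

**Theorem 1 (Rare-Feature Preserving Property).** *With probability at least $1-J2^{-\Lambda}$, every $a\in L^2(\pi)$ with $\|a\|_1\le\sigma/(6J^2)$ satisfies*
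$$\sum_{t=1}^Tg_t\big(\sigma h_t(x_t)-f_a(x_t)\big)\le\sigma+12J\|a\|_2\sqrt{\Lambda T}.$$

*Proof.* Let $r_k=(N_k-2JH_k)_+$. By Markov's inequality, the integral in Lemma 1 exceeds 2 with probability at most $1/2$. Each level has $\Lambda$ independent tournaments, and $H_k\ge H$ for each of them. So with the stated probability, $\|r_k\|_1\le2$ for all $k$. As $r_k\le T/2^k$, we then have $\theta_k\|r_k\|_2\le\sqrt2\,\theta_J$.

Let $V=\sum_tv_t$ and fix $\omega$. Regard single rounds as blocks of level 0, which are never hit because $\theta_0>1$. Partition $[T]$ into the maximal blocks, of any level, that $\omega$ does not hit. Either the only part is $[T]$, or every part is a half of a block that $\omega$ hits. Since $2\theta_{k-1}=\sqrt2\,\theta_k$,
$$|V|\le\theta_J+\sqrt2\sum_k\theta_kN_k\le3J\sum_k\theta_kH_k+\Big(\theta_J+\sqrt2\sum_k\theta_kr_k\Big).$$
The bracketed function has $L^2$ norm at most $(2J+1)\theta_J\le12J\sqrt{\Lambda T}$. Therefore
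$$-\sum_tg_tf_a(x_t)=\int aV\,d\pi\le\frac{\sigma}{2J}\sum_k\theta_kH_k+12J\|a\|_2\sqrt{\Lambda T}.$$
By Lemma 2, the first term is at most $\sigma-\sigma\sum_tg_th_t(x_t)$. □

**Remark 1.** A set of features of probability $\alpha$ takes about $1/\alpha$ samples to find. A comparator of norm $U$ puts weight at most $U\sqrt\alpha$ on that set. These effects balance, so the bound does not depend on how rare the useful features are.

### 5.2. Regret Analysis

The next lemma splits a comparator between the fixed features and the sketch. It also makes the first-order effect of the sampling error nonpositive.

**Lemma 3 (Splitting Property).** *Fix $f\in\mathcal H_U$ and reals $c_1,\dots,c_T$. There are a deterministic $a$ with $\|a\|_1\le\sigma/(6J^2)$ and $\|a\|_2\le2U$, and a vector $w^*$ depending only on the fixed features, with the following property. Put $u_t=\langle w^*,\phi(x_t)\rangle+f_a(x_t)$. With probability at least $1-2(T+2)e^{-\Lambda}$,*
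$$\|w^*\|^2\le2U^2,\qquad\max_t|u_t-f(x_t)|\le\sigma,\qquad\sum_tc_t\big(u_t-f(x_t)\big)\le0 .$$

*Proof.* Write $f=f_{a_0}$ with $\|a_0\|_2\le U$, and let $C(\omega)=\sum_tc_tz_\omega(x_t)$. Choose a set $Q$ with $\pi(Q)=q$ and a number $\tau\ge0$ such that $|C|\ge\tau$ on $Q$ and $|C|\le\tau$ off $Q$. The set $E=Q\cup\{|a_0|>U/\sqrt q\}$ has $\pi(E)\le2q$. Define
$$\bar a=a_0\mathbf 1_{E^c},\qquad a=a_0\mathbf 1_E-\frac U{\sqrt q}\,\mathrm{sgn}(C)\mathbf 1_Q,\qquad w^*_j=\frac{\bar a(\tilde\omega_j)}{\sqrt m}.$$
Then $\|a\|_2\le2U$ and $\|a\|_1\le(\sqrt2+1)U\sqrt q\le\sigma/(6J^2)$.

For a function $\chi$, put
$$\mathrm{err}(\chi)=\frac1m\sum_j(\bar a\chi)(\tilde\omega_j)-\int\bar a\chi\,d\pi .$$
If $|\chi|\le1$ off $E$, the summands are bounded by $U/\sqrt q$ and have variance at most $U^2$. Bernstein's inequality gives $|\mathrm{err}(\chi)|\le U\sqrt q$, except with probability $2e^{-3mq/10}\le2e^{-\Lambda}$.

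Apply this to $\bar a\sqrt q/U$, to the $T$ functions $\omega\mapsto z_\omega(x_t)$, and to $C/\tau$. (If $\tau=0$, then $\mathrm{err}(C)=0$.) The first application gives $\|w^*\|^2\le2U^2$. Next,
$$u_t-f(x_t)=\mathrm{err}\big(z_\cdot(x_t)\big)-\frac U{\sqrt q}\int_Q\mathrm{sgn}(C)\,z_\omega(x_t)\,d\pi,$$
which has absolute value at most $2U\sqrt q\le\sigma$. Multiplying by $c_t$ and summing gives
$$\mathrm{err}(C)-\frac U{\sqrt q}\int_Q|C|\,d\pi\le\tau U\sqrt q-\tau U\sqrt q=0 .\qquad\square$$

The correction $\sigma h_t$ incurs curvature at the learner's own prediction. The following lemma charges this cost to the comparator.

**Lemma 4 (Curvature Transfer).** *If $|h|\le1$ and $|u-\bar u|\le\sigma$, then for every $p$,*
$$\ell^\sigma(p+\sigma h)\le\ell(\bar u)+11\Delta(\bar u)+(\ell^\sigma)'(p)(p+\sigma h-u)+(\ell^\sigma)'(\bar u)(u-\bar u).$$

*Proof.* Let $D(u,p)=\ell^\sigma(u)-\ell^\sigma(p)-(\ell^\sigma)'(p)(u-p)$. The claim is equivalent to
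$$D(p+\sigma h,p)-D(u,p)+D(u,\bar u)\le10\Delta(\bar u).$$
For any two points $u,p$, put $s=|u-p|/\sigma$. Integrating (1) twice gives
$$(e^{-s}-1+s)\Delta(p)\le D(u,p)\le(e^s-1-s)\Delta(p).$$
Thus $D(p+\sigma h,p)\le(e-2)\Delta(p)$ and $D(u,\bar u)\le(e-2)\Delta(\bar u)$.

If $s\ge3/2$, then $D(u,p)\ge(e^{-3/2}+1/2)\Delta(p)\ge(e-2)\Delta(p)$, and the claim follows. Otherwise $\Delta(p)\le e^{5/2}\Delta(\bar u)$, and the claim follows from $D(u,p)\ge0$ and $(e-2)(e^{5/2}+1)<10$. □

**Theorem 2 (Regret Bound).** *Let $0<\sigma\le U$, and let $\Delta_t$ be the curvature of $\ell_t$. With probability at least $1-\delta$, TourGD satisfies, for all $f\in\mathcal H_U$,*
$$\sum_{t=1}^T\ell_t(f_t(x_t))\le\sum_{t=1}^T\ell_t^\sigma(f_t(x_t))\le\sum_{t=1}^T\ell_t(f(x_t))+11\sum_{t=1}^T\Delta_t(f(x_t))+40JU\sqrt{\Lambda T}.$$

*Proof.* The first inequality holds because $\Delta_t\ge0$. The vectors $(f(x_t))_{t\in[T]}$ with $f\in\mathcal H_U$ form a compact set. So it suffices to treat one deterministic $f$ that minimizes the right-hand side.

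Apply Lemma 3 with $c_t=(\ell^\sigma_t)'(f(x_t))$, and work on its event. Sum Lemma 4 over $t$ with $p=p_t$, $h=h_t(x_t)$, $u=u_t$ and $\bar u=f(x_t)$. The last terms of that lemma have a nonpositive sum. It remains to bound $\sum_t(\ell_t^\sigma)'(p_t)(f_t(x_t)-u_t)$, which equals
$$\underbrace{\sum_tg_t\langle w_t-w^*,\phi(x_t)\rangle}_{\text{optimization error}}+\underbrace{\sum_tg_t\big(\sigma h_t(x_t)-f_a(x_t)\big)}_{\text{sketching error}}+\underbrace{\sum_t\big((\ell_t^\sigma)'(p_t)-g_t\big)\big(f_t(x_t)-u_t\big)}_{\text{gradient noise}}.$$

Since $\|\phi\|\le1$, the usual telescoping argument bounds the first sum by $\|w^*\|^2/(2\eta)+\eta T/2\le\frac32U\sqrt T$.

For the second sum, condition on the fixed features and all $\zeta_t$. The sequence $(x_t,g_t)$ is then fixed, and Theorem 1 gives the bound $\sigma+24JU\sqrt{\Lambda T}$.

For the third sum, condition instead on all fixed features and all tournament draws. The sum is then a martingale. Its increments are at most $10U$ in absolute value, because $|f_t(x_t)|\le3U$ and $|u_t|\le2U$. By Azuma's inequality it is at most $10U\sqrt{2\Lambda T}$, except with probability $e^{-\Lambda}$.

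The three bounds total at most $40JU\sqrt{\Lambda T}$. The failure probability is at most $(J+2T+5)2^{-\Lambda}\le\delta$. □

**Corollary 1 (Optimal Regret with Polylogarithmic Size).** *Let $U\ge1$, $\gamma\in(0,1]$ and $\sigma=\gamma/\Lambda$. TourGD holds $O(U^2\gamma^{-2}\log^7(T/\delta))$ features at any time. With probability at least $1-2\delta$:*

1. *Its regret is $O(U\sqrt T\log^{3/2}(T/\delta))$ against every $f\in\mathcal H_U$ such that, in all but $\sqrt T$ rounds, $\ell_t$ is affine within distance $\gamma$ of $f(x_t)$.*
2. *In classification, $\mathcal R_\psi=O(U\sqrt T\log^{3/2}(T/\delta))$ simultaneously for all $\gamma$-admissible $\psi$.*

*Proof.* The number of features is at most $m+\Lambda J^2$. In part 1, $\Delta_t(f(x_t))$ is at most $\sigma$ in the exceptional rounds and at most $\sigma e^{-\Lambda}$ in the others.

In part 2, let $\xi=y_tf(x_t)$. By (1), $11\Delta_t(f(x_t))=5.5\sigma e^{-|1-\xi|/\sigma}$. This is at most $\gamma$ when $|1-\xi|\le\gamma$, and at most $e^{-\Lambda}$ otherwise. Hence
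$$\ell_t(f(x_t))+11\Delta_t(f(x_t))\le\psi(y_tf(x_t))+e^{-\Lambda}.\tag{4}$$
Hoeffding's inequality gives $2M_T\le\sum_t\ell_t(f_t(x_t))+\sqrt{2\Lambda T}$, except with probability $e^{-\Lambda}$. Now apply Theorem 2. □

**Remark 2.** Part 2 puts no condition on the sequence. Its coefficient 2 is optimal, and its rate is optimal up to logarithms. Indeed, take uniformly random labels on instances with an identity kernel matrix. Every learner has $\mathbb E[2M_T]=T$. For each example in Section 2.2, the comparator $f(x_t)=Uy_t/\sqrt T$ has loss $T-(1-o(1))U\sqrt T$.

**Remark 3.** Part 1 bounds ordinary regret for piecewise linear losses. For the hinge loss it covers, for example, every $f\in\mathcal H_U$ with $|f|\le1-\gamma$. That a short random description can reproduce a linear payoff exactly in expectation is also the idea behind the finite-communication protocol of Regev & Toner (2009).

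### 5.3. Complexity Analysis for TourGD

TourGD keeps $m+\Lambda J^2=O((U/\sigma)^2\log^5(T/\delta))$ features, with $O(1)$ numbers for each. In the worst case, a round takes this order of samples, feature evaluations and arithmetic operations. A Fourier feature on $\mathbb R^D$ takes $O(D)$ space and evaluation time. For fixed $U$ and $\gamma$, Corollary 1 therefore costs $O(D\log^7(T/\delta))$ space and time per round. No example is stored.

The cost can also be made independent of $T$. Restarting every $L=\tilde O(\epsilon^{-2})$ rounds with $\delta=1/L$ gives expected average regret $\epsilon$ with $O(\log^7(1/\epsilon))$ features. The earlier bounds require order $\epsilon^{-2}$.

Finally, $O(\log(Tm))$ bits per number suffice:

- Rounding $v_t(\omega)$ to multiples of $1/T$ adds at most $2\sigma$ in Theorem 1.
- Rounding $\nu^\pm_\omega$ down with relative error $1/(4T)$ is absorbed by the slack in Lemma 2.
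- Rounding the coordinates of $w_t$ toward zero, to multiples of $U/(T\sqrt m)$, adds at most $5U\sqrt T$ to the optimization error.

## 6. Limits of Sketching

In this section, we show that replacing features is necessary, that the curvature term is necessary, and that adaptivity has a polynomial price.

### 6.1. Setups

A *$B$-bit learner* keeps a state $W\in\{0,1\}^B$ between rounds. It knows $t$, has unlimited computation, and reads an unbounded private random string $R$ for free. TourGD fits this model by naming each feature by its position in $R$.

We often use the triangular kernel $(1-|x-x'|)_+$ on $\mathbb R$, which is the identity on the integers. For any $s\in\{\pm1\}^d$, some $f\in\mathcal H_U$ satisfies $f(i)=Us_i/\sqrt d$ for $i\in[d]$.

**Lemma 5 (Memory Bound).** *Let $d=16B$, and let $s\in\{\pm1\}^d$ be uniform and independent of $R$. Let $W$ have $B$ bits, and let $i\in[d]$ be uniform and independent of $(s,R,W)$. Then $I(s_i;R,W,i)\le1/16$ nats. Moreover, any guess of $s_i$ from data with mutual information at most $1/8$ errs with probability at least $1/4$.*

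*Proof.* Independence of the coordinates gives $\sum_jI(s_j;W\mid R)\le I(s;W\mid R)\le B\ln2$. By the inequalities of Fano and Pinsker, error probability $p$ requires information at least $2(1/2-p)^2$. □

### 6.2. Learning with Fixed Features or Support Vectors

**Theorem 3 (Necessity of Replacing Features).** *Let $\psi(\xi)\le1-\xi/2$ on $[0,\xi_0]$, and let $B\ge\max\{U,U^2/\xi_0\}$. For each class below, there is a shift-invariant kernel on which an oblivious adversary forces every learner in the class to have $\mathbb E\mathcal R_\psi\ge U^2T/(36B)$:*

1. *learners that see instances only through $B$ random Fourier features of the kernel, fixed in advance;*
2. *learners that see $x_t$, before predicting, only through at most $B$ adaptively chosen values $\kappa(x_t,x_{t'})$ with $t'<t$.*

*Proof.* Let $d$ be the least even integer with $d\ge(8B/U)^2$, and let $\epsilon=U/\sqrt d$. Then $U^2/(9B)\le\epsilon\le\xi_0$ and $B/d\le\epsilon/8$. In both cases we construct $f\in\mathcal H_U$ with $y_tf(x_t)=\epsilon$ and show that $\mathbb E[y_t\hat y_t]\le2B/d$. Twice the mistake indicator is $1-y_t\hat y_t$, so the expected regret is at least $\epsilon/4$ per round.

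For part 1, take $\kappa(x,x')=d^{-1}\sum_j\cos(x_j-x_j')$. Each Fourier feature reads one coordinate. Draw a secret $j\in[d]$ uniformly. Let the cosines of the coordinates of the instances be independent uniform signs, and set $y_t=\cos x_{t,j}$ and $f(x)=\epsilon\cos x_j$. The learner reads coordinate $j$ with probability at most $B/d$. Otherwise $\hat y_t$ is independent of $y_t$.

For part 2, take the triangular kernel, $x_t$ uniform on $[d]$, and $y_t=(-1)^{x_t}$. Condition on the past and on the learner's randomness. Let $S$ be the set of points queried when every answer is zero. The prediction is constant off $S$, and the labels are balanced. So the correlation is at most $2|S|/d$. □

**Remark 4.** Part 2 covers support vector budgets and Nyström mappings on past examples, including the mapping of Zhang & Liao (2019). Cesa-Bianchi et al. (2015) proved related lower bounds for batch learning.

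### 6.3. Learning with Curved Losses

**Theorem 4 (Necessity of the Curvature Term).**

1. *Let $\ell$ be even, convex and 1-Lipschitz with $\ell(0)=0$, and let $\epsilon=U/(4\sqrt B)$. For the triangular kernel and losses that are translates of $\ell$, an oblivious adversary forces every $B$-bit learner to have expected regret at least $T\ell(\epsilon)/4$.*
2. *Let $\psi(\xi)=(1-\xi)_+$ and fix $U>1$. For all large $B$, there is a Gaussian kernel in dimension $O(B\log B)$ on which an oblivious adversary forces every $B$-bit learner to have $\mathbb E\mathcal R_\psi=\Omega(T/\sqrt{B\log B})$.*

*Proof.* For part 1, draw $s$ as in Lemma 5, draw $x_t$ uniformly from $[16B]$, and let $\ell_t(p)=\ell(p-\epsilon s_{x_t})$. The comparator $f(i)=\epsilon s_i$ has loss zero. By Lemma 5, $s_{x_t}f_t(x_t)\le0$ with probability at least $1/4$. In that case the learner loses at least $\ell(\epsilon)$.

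For part 2, choose $\lambda\in(0,1]$ with $e^\lambda(1+\lambda)\le U^2$. Put
$$r=2\log_2B,\qquad\rho=(4Br)^{-1/2},\qquad d=\lceil4/\rho^2\rceil .$$
On $\{\pm1\}^d$, the kernel $\exp(-\lambda\|x-x'\|^2/(2d))$ equals $e^{-\lambda}\exp(\lambda\langle x,x'\rangle/d)$. Its Taylor feature map begins with $e^{-\lambda/2}(1,\sqrt{\lambda/d}\,x)$. So for every $s\in\{\pm1\}^d$, the function $f(x)=1-\lambda\langle s,x\rangle/d$ extends from the cube to a member of $\mathcal H_U$.

Draw $s$ uniformly. At each round, with probability $2/3$, let $y_t=1$ and let $x_t$ be uniform. Otherwise let $y_t=-1$ and let $x_t$ have independent coordinates with means $\rho s_j$. The expected hinge loss of $f$ is at most
$$\frac23\cdot\frac{\lambda}{2\sqrt d}+\frac{2-\lambda\rho}3\le\frac23-\frac{\lambda\rho}6 .$$

Condition on $R$, and consider the state before round $t$. States of probability below $4^{-B}$ have total probability at most $2^{-B}$. Given any other state, $s$ has a density $F\le4^B$ with respect to the uniform measure. Given also $y_t=-1$, the instance has density $G=\mathsf T_\rho F$, where $\mathsf T_\rho$ is the noise operator.

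The hypercontractive inequality states that $\|\mathsf T_\rho F\|_r\le\|F\|_{1+\rho^2(r-1)}$ (Bonami, 1970). Since $\mathbb EF=1$, it gives $\|G\|_r\le4^{B\rho^2r}=\sqrt2$. Hence $\mathbb E(G-2)_+\le2\,\mathbb E(G/2)^r\le2/B$. The conditional mistake probability is at least
$$\mathbb E\min\Big\{\frac23,\frac G3\Big\}=\frac{1-\mathbb E(G-2)_+}3\ge\frac13-\frac2{3B}.$$
The unconditional probability is therefore at least $1/3-1/B$, and $\mathbb E\mathcal R_\psi\ge T(\lambda\rho/6-2/B)$. □

**Remark 5.** In part 1, take $\sigma=\epsilon/\ln T$. Then $\Delta_t(f(x_t))=\mathbb E\,\ell(\sigma\zeta)\le\ell(\epsilon)+\sigma/T$. So a learner with $(U/\sigma)^2/(16\ln^2T)$ bits must pay a constant fraction of the curvature term in Theorem 2, up to an additive $\sigma$. Part 2 shows that the condition $\psi(1)>0$ cannot be dropped. Regret $\tilde O(\sqrt T)$ takes nearly $T$ bits for the hinge loss, and only polylogarithmically many once its corner is rounded.

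### 6.4. Learning in Adaptive Environments

An *adaptive* adversary chooses each example after seeing the earlier predictions. It knows the algorithm, but it never sees $W$ or $R$. Our upper bound uses the differential privacy method of Hassidim et al. (2020). Separations between oblivious and adaptive adversaries were shown for other problems by Kaplan et al. (2021) and Peng & Rubinstein (2023).

**Theorem 5 (Price of Adaptivity).**

1. *Fix $U\ge1$ and an admissible $\psi$. For all large $B$, a $B$-bit learner achieves $\mathbb E\mathcal R_\psi=\tilde O(\sqrt T+T/B)$ against every adaptive adversary.*
2. *Let $\psi(\xi)=1-\xi$ on $[-1/2,1/2]$, $B\ge U^2$ and $T\ge512B/U^2$. For the triangular kernel and every $B$-bit learner, an adaptive adversary that sees only the predicted labels forces $\mathbb E\mathcal R_\psi=\Omega(U^2T/B)$.*

*Proof of part 1.* Split time into epochs of length $L$, a power of two with $2\le L\le T$. Define $J$ and $\Lambda$ from the horizon $L$ and $\delta=1/L$, and let $\sigma=\gamma/\Lambda$. In each epoch, run $n=\lceil12U\sqrt L/\sigma\rceil$ fresh independent copies of TourGD. Release their average prediction plus fresh noise $\sigma\zeta$, and draw the label from this value as in Section 4. By convexity, the expected loss is at most the average of the copies' smoothed losses. It thus suffices to bound the smoothed loss of one copy.

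Condition on the earlier epochs, the adversary's coins, the coins used to draw labels, and the other copies' randomness. Let $P_r$ be the law of the released values when our copy has randomness $r$. Changing $r$ to $r'$ moves the center of each Laplace distribution by at most $6U/n\le\sigma/(2\sqrt L)$. Under $P_{r'}$, each conditional likelihood ratio has mean 1 and lies within $1/\sqrt L$ of 1. Consequently,
$$\mathbb E_{P_{r'}}(dP_r/dP_{r'})^2\le(1+1/L)^L\le e .$$

Let $A_r$ be the set of transcripts whose examples make the copy with randomness $r$ violate the bound of Theorem 2. For a fixed $r'$, that theorem gives $\mathbb E_rP_{r'}(A_r)\le1/L$. By the Cauchy–Schwarz inequality, $\mathbb E_rP_r(A_r)\le\sqrt{e/L}$. Even on $A_r$, the smoothed loss of the copy exceeds the loss of any comparator by at most $5UL$.

Using (4), the expected surrogate regret in an epoch is therefore $O(JU\sqrt{\Lambda L})$. Summing over epochs gives $\tilde O(T/\sqrt L)$ with $\tilde O(\sqrt L)$ bits. Choose the largest $L$ that fits in $B$ bits. □

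*Proof of part 2.* Put
$$\epsilon=\frac U{4\sqrt B},\qquad n=\lceil32/\epsilon^2\rceil,\qquad\beta=\frac1{4\sqrt n}.$$
Draw $s\in\{\pm1\}^{16B}$ uniformly, and let $f(i)=\epsilon s_i$. Split time into blocks of $n$ rounds. In each block, draw a fresh uniform $i\in[16B]$ and set $x_t=i$ throughout.

Let $\mathcal F_t$ be generated by $s$, the instances up to round $t$, and the earlier labels and predictions. The adversary computes $\mu_t=\mathbb E[s_i\hat y_t\mid\mathcal F_t]$. With fresh coins, it draws $y_t$ with mean $\beta s_i$ if $\mu_t<\epsilon$, and with mean 0 otherwise. Given $\mathcal F_t$, the label is independent of $\hat y_t$. So the expected regret against $f$ at round $t$ is
$$\mathbb E\big[y_ts_i(\epsilon-s_i\hat y_t)\big]=\beta\,\mathbb E(\epsilon-\mu_t)_+\ge0 .$$

Consider a complete block with initial state $W$. Its predictions are functions of $(R,W,i)$ and its labels. Given $R$ and $\mathcal F_t$, the label $y_t$ has entropy at least $\ln2-\beta^2$. By Lemma 5 and the chain rule, the predictions carry at most $1/16+n\beta^2=1/8$ nats about $s_i$. Their majority vote therefore errs with probability at least $1/4$, so
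$$\Pr\Big[\sum_ts_i\hat y_t\le0\Big]\ge\frac14 .$$

The martingale sum $\sum_t(s_i\hat y_t-\mu_t)$ over the block has variance at most $n$. Its absolute value exceeds $\epsilon n/2$ with probability at most $4/(\epsilon^2n)\le1/8$. So with probability at least $1/8$ we have $\sum_t\mu_t\le\epsilon n/2$, and then $\sum_t(\epsilon-\mu_t)_+\ge\epsilon n/2$.

The block thus contributes expected regret at least $\beta\epsilon n/16=\Omega(\epsilon^2n)$. Since $T\ge n$, complete blocks cover at least half of the rounds. □

## 7. Conclusion

We have shown that a sketch of polylogarithmic size gives nearly optimal surrogate regret in online classification with any continuous shift-invariant kernel, without spectral assumptions. For general convex Lipschitz losses, the cost of sketching is the curvature of the loss at the comparator, and no learner with comparable memory can avoid this cost in general. Fixed features and support vector budgets need polynomial size for the same guarantee, and so does any learner that faces an adaptive adversary under the rounded hinge loss. We have not optimized the constants or the logarithmic factors. The adaptive lower bound for strictly convex surrogates, such as the logistic loss, remains open.

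## References

Bach, F. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.

Balcan, M.-F., Blum, A., and Vempala, S. Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, 2006.

Bentley, J. L. and Saxe, J. B. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.

Bonami, A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 1970.

Calandriello, D., Lazaric, A., and Valko, M. Efficient second-order online kernel learning with adaptive embedding. *NIPS*, 2017.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

Cesa-Bianchi, N., Mansour, Y., and Shamir, O. On the complexity of learning with kernels. *COLT*, 2015.

Dai, B., Xie, B., He, N., Liang, Y., Raj, A., Balcan, M.-F., and Song, L. Scalable kernel methods via doubly stochastic gradients. *NIPS*, 2014.

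Hassidim, A., Kaplan, H., Mansour, Y., Matias, Y., and Stemmer, U. Adversarially robust streaming algorithms via differential privacy. *NeurIPS*, 2020.

Jézéquel, R., Gaillard, P., and Rudi, A. Efficient online learning with kernels for adversarial large scale problems. *NeurIPS*, 2019.

Kaplan, H., Mansour, Y., Nissim, K., and Stemmer, U. Separating adaptive streaming from oblivious streaming. arXiv:2101.10836, 2021.

Li, J. and Liao, S. Nearly optimal algorithms with sublinear computational complexity for online kernel regression. *ICML*, 2023.

Liao, Y., Li, J., Liao, S., Hu, Q., and Dang, J. Ahpatron: A new budgeted online kernel learning machine with tighter mistake bound. *AAAI*, 2024.

Lu, J., Hoi, S. C. H., Wang, J., Zhao, P., and Liu, Z. Large scale online kernel learning. *JMLR*, 2016.

Peng, B. and Rubinstein, A. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.

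Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NIPS*, 2007.

Regev, O. and Toner, B. Simulating quantum correlations with finite communication. *SIAM Journal on Computing*, 2009.

Wen, D., Zhang, X., Wei, Z., Hou, C., Li, S., and Zhang, W. Fast second-order online kernel learning through incremental matrix sketching and decomposition. arXiv:2410.11188, 2024.

Yashima, S., Nitanda, A., and Suzuki, T. Exponential convergence rates of classification errors on learning with SGD and random features. *AISTATS*, 2021.

Zhang, X. and Liao, S. Incremental randomized sketching for online kernel learning. *ICML*, 2019.

Zhao, P., Wang, J., Wu, P., Jin, R., and Hoi, S. C. H. Fast bounded online gradient descent algorithms for scalable kernel-based online learning. *ICML*, 2012.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
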